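\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\c{\mathbf{c}}\def\e{\mathbf{e}}
\def\f{\mathbf{f}}\def\p{\mathbf{p}}\def\t{\mathbf{t}}\def\u{\mathbf{u}}
\def\v{\mathbf{v}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\F{\mathbf{F}}\def\I{\mathbf{I}}
\def\J{\mathbf{J}}\def\K{\mathbf{K}}\def\M{\mathbf{M}}\def\P{\mathbf{P}}
\def\V{\mathbf{V}}\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}\def\real{\mathbb{R}}\def\E{\mathcal{E}}\def\cells{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Exact Recovery of Unknown Local Dictionaries\\ by Weighted $\ell_1$ Minimization}
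\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K-Deep Simplex (KDS) writes data points as convex combinations of landmarks and minimizes a weighted $\ell_1$ measure of locality over both the landmarks and the coefficients. Its recovery theorem, due to Tasissa, Tankala, Murphy and Ba, identifies the optimal coefficients when the landmarks are known. We prove exact recovery when they are unknown. Let the data be sampled from a well-shaped mesh with $m$ vertices and cells of diameter at most $h$, in which every vertex is the intersection of the cells around it. Suppose that the vertices within distance $R$ of any vertex are affinely independent with least singular value at least $\gamma$. If $R\gamma\ge Ch^2$, then with high probability $O(m\log m)$ samples make the true dictionary and codes the unique global minimizer of the joint KDS program. The constants depend on neither $m$ nor the ambient dimension, so the dictionary may be arbitrarily overcomplete. The number of landmarks can also be recovered, and the landmarks are stable under noise. The intersection condition is necessary, and both the threshold $h^2$ and the sample size are optimal up to constants.
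\end{abstract}

\section{Introduction}

Suppose that points $\y_1,\dots,\y_n\in\real^d$ are sampled from a triangulated surface, or from a triangulated manifold of higher dimension. Each point is a convex combination of the few vertices of the cell that contains it. If the vertices are the columns of $\A\in\real^{d\times m}$, the data matrix factors as $\Y=\A\X$, where the columns of $\X$ are sparse probability vectors. We call the vertices \emph{landmarks}, $\A$ the \emph{dictionary}, and the columns of $\X$ the \emph{codes}. Only $\Y$ is observed, and it has many other factorizations, since any $m$ points whose convex hull contains the data provide one.

Tasissa, Tankala, Murphy and Ba \cite{kds} proposed to select the most local factorization. Their method, K-Deep Simplex (KDS), charges each coefficient the squared distance between the data point and the landmark it uses. Their main result \cite[Theorem 2]{kds} concerns the linear program
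\begin{equation}\label{eq:fixed}
\min_{\x\in\Delta^m}\ \sum_j x_j\|\y-\a_j\|^2\quad\text{s.t.}\quad \y=\A\x .
\end{equation}
If the landmarks have a unique Delaunay triangulation and $\y$ is interior to one of its simplices, then the solution is the vector of barycentric coordinates of $\y$ in that simplex.

This theorem and its extensions in \cite{mmt} take the true dictionary as an input. KDS has to learn the dictionary, and the theorem leaves open whether some other set of landmarks explains the data at a lower cost. In this paper we give conditions under which the true codes, together with the true dictionary, beat every code in every dictionary of the same size.

\subsection{Contributions}

The main result is Theorem \ref{thm:main}. It bounds from below the excess cost of an arbitrary competing factorization, which need not be sparse, local or close to the truth. The bound implies that the joint program recovers $\A$ and $\X$ exactly. For random data, $O(m\log m)$ samples suffice (Theorem \ref{thm:random}), and no sample has to coincide with a landmark.

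The main geometric hypothesis is local. It asks for affine independence within balls of radius $R$, with a margin $\gamma$ such that $R\gamma$ exceeds a constant times the squared mesh size. It always holds for affinely independent landmarks. It also holds for arbitrarily large dictionaries in a fixed dimension, and for small random perturbations of a mesh in high dimension (Corollary \ref{cor:jitter}).

\medskip\noindent\textbf{Differences from prior work}: The results go beyond \cite{kds,mmt} in four ways.
\begin{enumerate}
\item The dictionary is unknown, and optimality is global in a nonconvex program.
\item The size $m$ may be unknown as well. A suitable fixed charge per atom selects it exactly.
\item For noisy data and the penalized objective used in practice, the landmarks are recovered with an error linear in the noise (Theorem \ref{thm:stable}).
\item We need more hypotheses than \cite{kds}, and Theorem \ref{thm:sharp} explains why. For random data filling full-dimensional simplices, joint recovery fails almost surely. Our combinatorial condition is necessary, and the orders of $R\gamma$ and $n$ cannot be lowered.
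\end{enumerate}

\subsection{Notation}

Vectors and matrices are set in boldface, and $x_{ij}$ is the $j$-th entry of the column $\x_i$ of $\X$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm. The nuclear norm $\|\cdot\|_*$ is at most the sum of the norms of the columns, and $|\Tr(\K\M)|\le\|\K\|\,\|\M\|_*$. We write $\Delta^m$ for the probability simplex in $\real^m$, $\e_j$ for the standard basis vectors, $\one$ for the all-ones vector, and $\cone(\X)$ for the set of nonnegative combinations of the columns of $\X$. A vector $\v$ is \emph{zero-sum} if $\one^T\v=0$. Finally, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

\section{The Joint K-Deep Simplex Program}

A \emph{pair} $(\B,\Z)$ consists of atoms $\b_1,\dots,\b_{m'}\in\real^d$ and codes $\z_1,\dots,\z_n\in\Delta^{m'}$. It is \emph{feasible} if $\B\Z=\Y$, and its cost is
\[
\E(\B,\Z)=\sum_{i,l}z_{il}\|\y_i-\b_l\|^2 .
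\]
The program that defines KDS \cite[Eq.~(1)]{kds} is
\begin{equation}\label{eq:joint}
\min\ \E(\B,\Z)\quad\text{over feasible pairs with } m'=m .
\end{equation}
Throughout, $(\A,\X)$ is the feasible pair that generated the data, and its landmarks are distinct.

\begin{definition}
KDS \emph{recovers} $(\A,\X)$ if this pair is the only global minimizer of \eqref{eq:joint}, up to relabeling the atoms.
\end{definition}

\subsection{Interpretations of the cost}

\textbf{Second moment}: For any $\c\in\real^d$ and any code $\z$, expanding the square gives
\begin{equation}\label{eq:var}
\sum_l z_l\|\y-\b_l\|^2=\sum_l z_l\|\b_l-\c\|^2-\|\y-\c\|^2+2\langle\y-\B\z,\y-\c\rangle .
\end{equation}
The case $\y=\B\z$ is \cite[Lemma 2]{kds}. Taking $\c=\mathbf 0$, the cost of a feasible pair equals $\sum_l(\Z\one)_l\|\b_l\|^2-\sum_i\|\y_i\|^2$.

\medskip\noindent\textbf{Signed transport}: Let $w_j=\sum_i x_{ij}$ be the total weight of the $j$-th landmark, and set
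\[
\t(\b)=\big(w_j\|\a_j-\b\|^2\big)_{j=1}^m .
\]
When the competing codes depend linearly on the true ones, the excess cost is a transport cost from the landmarks to the atoms. The transport plan may have negative entries.

\begin{proposition}\label{prop:transport}
Let $(\B,\Z)$ be a pair with $\Z=\M\X$, where $\one^T\M=\one^T$ and $\B\M=\A$. Then it is feasible, and
\[
\E(\B,\Z)-\E(\A,\X)=\sum_{l,j}M_{lj}\,w_j\|\a_j-\b_l\|^2=\sum_l \e_l^T\M\,\t(\b_l).
\]
\end{proposition}

\begin{proof}
We have $\B\Z=\A\X$. Since $\sum_lM_{lj}=1$ and $\sum_lM_{lj}\b_l=\a_j$, the double sum equals $\sum_l(\Z\one)_l\|\b_l\|^2-\sum_jw_j\|\a_j\|^2$. This is the difference of the two costs.
\end{proof}

\section{Related Works}

\subsection{Locality and Delaunay triangulations}

The link between \eqref{eq:fixed} and Delaunay triangulations goes back to Rajan \cite{rajan}. Mueller, Murphy and Tasissa \cite{mmt} extended \cite[Theorem 2]{kds} to points on lower-dimensional faces and to a penalized least squares program. Abadie and L'Hour \cite{al} proved sparsity and a Delaunay property for the same penalized program. All of these results fix the dictionary. Theorem 4 of \cite{kds} instead fixes the codes and solves for the dictionary. Minimizing the cost over the landmarks is studied under the names optimal Delaunay triangulation \cite{cx} and dual quantization \cite{pw}, where the aim is approximation. We are not aware of an earlier theorem showing that \eqref{eq:joint} returns the dictionary that generated the data.

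\subsection{Simplex-structured matrix factorization}

The minimum-volume enclosing simplex identifies $\A$ when the codes are \emph{sufficiently scattered} \cite{fu,lin}. This requires affinely independent landmarks, so that $m\le d+1$. Theorem \ref{thm:simplex} is a counterpart of that result for KDS. The facet-based conditions of Abdolali and Gillis \cite{ag} allow larger $m$, provided that every landmark is a vertex of the convex hull. Theorem \ref{thm:main} has neither restriction.

\subsection{Sparse dictionary learning}

For the unweighted $\ell_1$ objective, the works \cite{gs,gww,wy} show that the true dictionary is a local minimizer, under assumptions on its coherence and on the distribution of the supports. Global results are known for objectives that involve a matrix volume \cite{hh,sh}. Garfinkle and Hillar \cite{gh} prove uniqueness among factorizations that are constrained to be sparse, and we borrow the singleton intersection property from their work. In \eqref{eq:joint} there is neither a sparsity constraint nor a volume term.

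\section{Theoretical analysis}

We begin with affinely independent landmarks, where Proposition \ref{prop:transport} applies to every competitor. We then treat overcomplete dictionaries, random data and noise, and end by showing that the assumptions are needed.

\subsection{Affinely independent landmarks}

\begin{theorem}\label{thm:simplex}
\emph{(a)} For any dictionary, if $(\A,\X)$ minimizes \eqref{eq:joint}, then $\t(\a_l)\in\cone(\X)$ for every $l$.

\emph{(b)} If the landmarks are affinely independent and $\t(\b)$ is interior to $\cone(\X)$ for every $\b$ that is not a landmark, then KDS recovers $(\A,\X)$.
\end{theorem}

\begin{proof}
(a) If $\t(\a_l)\notin\cone(\X)$, there is a vector $\f$ with $\f^T\X\ge\mathbf 0$ and $\f^T\t(\a_l)<0$. Put $\M=\I+\tau(\e_l\f^T-\mathrm{diag}(\f))$. For small $\tau>0$ this matrix is invertible, $\one^T\M=\one^T$, and $\M\X\ge\mathbf 0$. Let $\B=\A\M^{-1}=\A+O(\tau)$. By Proposition \ref{prop:transport}, the excess cost of $(\B,\M\X)$ is $\tau\f^T\t(\a_l)+O(\tau^2)$, which is negative.

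(b) The cone has interior points, so $\X$ has rank $m$. It is closed, so it contains $\t(\b)$ for every $\b$. Let $(\B,\Z)$ be feasible with $m$ atoms, and let a hat denote appending a row of ones. The matrix $\hat\B\Z=\hat\A\X$ has rank $m$. Hence $\hat\B$ has rank $m$, and $\Z$ has the same row space as $\X$. Thus $\Z=\M\X$ with $\M$ invertible and $\hat\B\M=\hat\A$.

Each row of $\M$ is a nonzero functional that is nonnegative on $\cone(\X)$. By Proposition \ref{prop:transport}, the excess cost is positive unless every atom is a landmark. In that case $\B$ is a relabeling of $\A$, because its columns are distinct. Affine independence then determines the codes.
\end{proof}

\noindent\textbf{Remark}: For a regular simplex with equal weights $w_j$, a direct computation shows that the vectors $\t(\b)$ generate the cone $\{\t:\one^T\t\ge\sqrt{m-1}\,\|\t\|\}$. This is the cone in the sufficiently scattered condition \cite{fu}.

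\subsection{Overcomplete dictionaries}

When $m>d+1$, the competing codes need not depend linearly on the true ones. We will show that the resulting error is controlled by the amount of nonlocality in the competitor. We first describe the geometry.

\begin{definition}
The \emph{thickness} of a set of landmarks is the infimum of $\|\A\v\|$ over zero-sum unit vectors $\v$ supported on that set. The dictionary is \emph{$(R,\gamma)$-locally independent} if, for every $j$, the landmarks within distance $R$ of $\a_j$ have thickness at least $\gamma$.
\end{definition}

\begin{definition}
Let $\cells$ be a family of subsets of $\{1,\dots,m\}$, called \emph{cells}, that have at least two elements each and cover $\{1,\dots,m\}$. For $h>0$ and $D\ge2$, we call $(\A,\cells)$ an \emph{$(h,D)$-mesh} if
\begin{enumerate}
\item the landmarks of each cell have diameter at most $h$ and thickness at least $h/D$;
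\item distinct landmarks are at least $h/D$ apart;
\item for every $r>0$, the landmarks in any ball of radius $2r$ can be covered by $D$ balls of radius $r$.
\end{enumerate}
\end{definition}

These conditions express shape regularity and bounded intrinsic dimension. By the last two, the number of landmarks in a ball of radius $th$ is bounded in terms of $t$ and $D$. The same is then true of the number of cells with a vertex in that ball. In particular, each cell has at most $s=s(D)$ vertices.

\begin{definition}[\cite{gh}]
The family $\cells$ has the \emph{singleton intersection property} if, whenever $j\ne o$, some cell contains $j$ and not $o$.
\end{definition}

The top-dimensional simplices of any triangulated closed manifold have this property. Indeed, if a cell contains both $j$ and $o$, we can take its neighbor across the facet opposite to $o$.

\paragraph{Model for generating atoms and data} Let $(\A,\cells)$ be an $(h,D)$-mesh. Each data point is $\y_i=\A\x_i$, where $\x_i\in\Delta^m$ is supported in a cell $S_i$. Let $\varepsilon=\varepsilon(D)>0$ be the constant fixed in the proof of Lemma \ref{lem:cert}. For $j\in S\in\cells$, put
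\[
I_S=\{i:S_i=S\},\qquad I_{(S,j)}=\{i\in I_S:x_{ij}\ge1-\varepsilon\}.
\]
For $0<\alpha\le1$, the codes are \emph{$\alpha$-spread} if there is $n_0>0$ such that, for all $j\in S\in\cells$,
\[
n_0\le|I_S|\le Dn_0,\qquad \frac1{|I_S|}\sum_{i\in I_S}x_{ij}\ge\frac1D,\qquad |I_{(S,j)}|\ge\alpha|I_S| .
\]
The fraction $\alpha$ may be arbitrarily small. Section \ref{sec:random} shows that uniform samples satisfy these conditions. We write $\delta_S(\b)=\min_{j\in S}\|\b-\a_j\|$, and $\delta_S^\perp(\b)$ for the distance from $\b$ to the affine hull of the cell $S$.

In the next three lemmas we rescale so that $h=1$. We assume the singleton intersection property, $\alpha$-spread codes, and $(R,\gamma)$-local independence with $R\ge8$ and $0<\gamma\le1$. Positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $D$ and $\alpha$. Constants $c_D,C_D$ depend only on $D$.

\paragraph{Averaged codes} The \emph{groups} of a cell $S$ are the labels $g=S$ and $g=(S,j)$ for $j\in S$. Let $N$ be the total number of groups. Fix any pair $(\B,\Z)$ with $m'$ atoms, feasible or not. Let $\bar\x_g,\bar\y_g,\bar\z_g$ be the averages of $\x_i,\y_i,\z_i$ over $I_g$. Let $\bar\X\in\real^{m\times N}$ and $\bar\Z\in\real^{m'\times N}$ have the averaged codes as columns. Define
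\[
Q_S=\sum_l\bar z_{Sl}\,\delta_S(\b_l)^2,\qquad
T_S=\sum_l\bar z_{Sl}\,\delta_S^\perp(\b_l),\qquad
\rho_S=\frac1{|I_S|}\sum_{i\in I_S}\|\y_i-\B\z_i\| .
\]
Let $Q,T,\rho$ be their sums over all cells, and let $\mu=(m'-m)_+$. Every group $g$ of $S$ satisfies
\begin{equation}\label{eq:dom}
\bar\z_g\le\bar\z_S/\alpha\ \text{ entrywise},\qquad\|\bar\y_g-\B\bar\z_g\|\le\rho_S/\alpha .
\end{equation}
We identify vectors supported in $S$ with vectors in $\real^S$. Let $\V_S$ be the square matrix with columns $\bar\x_{(S,j)}$, $j\in S$. Its $j$-th column is within $\sqrt2\,\varepsilon$ of $\e_j$. We require $\varepsilon\sqrt{2s}\le1/4$, so that
\begin{equation}\label{eq:V}
\|\V_S-\I\|\le1/4,\qquad\|\V_S^{-1}-\I\|\le2\varepsilon\sqrt{2s}.
\end{equation}

The first lemma takes the place of Proposition \ref{prop:transport}. Its correction term involving $\theta$ vanishes whenever $\bar\Z=\M\bar\X$ for some $\M$.

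\begin{lemma}\label{lem:cert}
There are a constant $r=r(D,\alpha)$ and vectors $\theta(\b)\in\real^N$, for $\b\in\real^d$, with the following properties. First, $\bar\X\theta(\b)=\mathbf 0$ and $\|\theta(\b)\|\le C$. Second, $\theta(\b)$ vanishes on the groups of every cell with $\delta_S(\b)>r$. Third,
\[
\frac{\E(\B,\Z)-\E(\A,\X)}{n_0}\ \ge\ \frac{Q}{4D}-\sum_{g,l}\bar z_{gl}\,\theta_g(\b_l)-C\rho .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a formula for the excess cost.} Denote the left-hand side by $\Gamma$, and let $p_S=|I_S|/n_0\in[1,D]$. Apply \eqref{eq:var} to both pairs, with $\c=\bar\y_S$ for $i\in I_S$. Since $\|\y_i-\bar\y_S\|\le1$,
\begin{equation}\label{eq:excess}
\Gamma\ge\sum_Sp_S\Big(\sum_l\bar z_{Sl}\|\b_l-\bar\y_S\|^2-\sum_{j\in S}\bar x_{Sj}\|\a_j-\bar\y_S\|^2\Big)-2D\rho .
\end{equation}
Let $\t_S(\b)=(p_S\bar x_{Sj}\|\a_j-\b\|^2)_{j\in S}$, and define $q(\b)\in\real^N$ by
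\[
q_S(\b)=p_S\|\b-\bar\y_S\|^2,\qquad
\big(q_{(S,j)}(\b)\big)_{j\in S}=\V_S^{-1}\big(\t_S(\b)-q_S(\b)\bar\x_S\big).
\]
The sum of $q_g(\b)\bar\x_g$ over the groups of $S$ is then $\t_S(\b)$.

The $j$-th entry of $\t_S(\b)-q_S(\b)\bar\x_S$ is $p_S\bar x_{Sj}(\|\a_j-\b\|^2-\|\b-\bar\y_S\|^2)$. Hence each $q_{(S,j)}$ is affine and $C_D$-Lipschitz, with $|q_{(S,j)}(\b)|\le C_D(1+\delta_S(\b))$. Because these functions are affine,
\[
\sum_{j\in S}q_{(S,j)}(\bar\y_{(S,j)})
=\sum_{j'\in S}\sum_{j\in S}(\V_S)_{j'j}\,q_{(S,j)}(\a_{j'})
=-p_S\sum_{j'\in S}\bar x_{Sj'}\|\a_{j'}-\bar\y_S\|^2 .
\]
For $g=(S,j)$, \eqref{eq:dom} also gives $\sum_l\bar z_{gl}q_g(\b_l)=q_g(\B\bar\z_g)=q_g(\bar\y_g)+O(\rho_S)$. So \eqref{eq:excess} becomes
\begin{equation}\label{eq:q}
\Gamma\ge\sum_{g,l}\bar z_{gl}\,q_g(\b_l)-C\rho .
\end{equation}

\emph{Step 2: redistribution between cells.} Fix $\b$, and write $\delta_S=\delta_S(\b)$. Start from $\t'_S=\t_S(\b)$. At most one landmark $\a_o$ satisfies $\|\a_o-\b\|<1/(2D)$. If there is one, then for each cell $S\ni o$ and each $j\in S\setminus\{o\}$, choose a cell $S'$ that contains $j$ and not $o$. Move the nonnegative amount
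\[
p_S\bar x_{Sj}\big(\|\a_j-\b\|^2-\|\a_o-\b\|^2\big)
\]
from the $j$-th entry of $\t'_S$ to the $j$-th entry of $\t'_{S'}$. These moves preserve $\sum_S\t'_S$ and affect only cells with $\delta_S\le2$.

Afterwards, a cell containing $o$ has $\t'_S=p_S\delta_S^2\bar\x_S$. Every other cell has $\delta_S\ge1/(2D)$, and hence $\delta_S\le\|\a_j-\b\|\le(1+2D)\delta_S$ for $j\in S$. Each entry receives at most $C_D$ transfers. So for such a cell, all entries of $\t'_S$ lie in $[\delta_S^2/D,\,C_1\delta_S^2]$, where $C_1$ depends only on $D$.

\emph{Step 3: a positive representation.} Let $r\ge2$ be chosen below. Define $\omega=\omega(\b)\in\real^N$ cell by cell.
\begin{itemize}
\item If $S\ni o$, set $\omega_S=p_S\delta_S^2$ and $\omega_{(S,j)}=0$.
\item For any other cell with $\delta_S\le r$, set $\omega_S=\delta_S^2/(2D)$ and $(\omega_{(S,j)})_j=\V_S^{-1}\u$, where $\u=\t'_S-\omega_S\bar\x_S$.
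\item If $\delta_S>r$, set $\omega_g=q_g(\b)$ on the groups of $S$.
\end{itemize}
In the second case the entries of $\u$ lie in $[\delta_S^2/(2D),\,C_1\delta_S^2]$, and \eqref{eq:V} gives $\|\V_S^{-1}\u-\u\|\le3sC_1\varepsilon\delta_S^2$. We fix
\[
\varepsilon=\min\Big\{\frac1{4\sqrt{2s}},\ \frac1{6sDC_1}\Big\},
\]
which makes every $\omega_{(S,j)}$ nonnegative in that case. In the third case $\omega_S\ge\delta_S^2/4$ and $|\omega_{(S,j)}|\le C_D\delta_S$. Therefore, if $r=r(D,\alpha)$ is large enough, every cell satisfies
\[
\omega_S-\frac1\alpha\sum_{j\in S}(\omega_{(S,j)})_-\ \ge\ \frac{\delta_S^2}{4D}.
\]
By \eqref{eq:dom}, this gives $\sum_{g,l}\bar z_{gl}\,\omega_g(\b_l)\ge Q/(4D)$.

Put $\theta(\b)=\omega(\b)-q(\b)$. Then $\bar\X\theta(\b)=\sum_S\t'_S-\sum_S\t_S(\b)=\mathbf 0$. The vector $\theta(\b)$ is supported on the groups of the at most $C$ cells with $\delta_S\le r$, where both $\omega$ and $q$ are bounded by $C$. Substituting $q=\omega-\theta$ into \eqref{eq:q} completes the proof.
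\end{proof}

The quantity $Q$ is quadratic in the displacement of an atom from a landmark. The next lemma shows that, when there are few spare atoms, it controls first powers of the displacements too.

\begin{lemma}\label{lem:disp}
We have
\[
T\le C(Q+\rho+\mu),\qquad
\sum_{j=1}^m\min\big\{1,\min_l\|\a_j-\b_l\|\big\}\le\frac C\gamma\,(Q+\rho+\mu).
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(8D\sqrt s)$. Say that $\b_l$ is \emph{attached} to $j$, and write $l\sim j$, if $\|\b_l-\a_j\|\le\eta$. An atom is attached to at most one landmark. Put $E_S=Q_S+\rho_S$.

Fix a cell $S$ and place the origin at one of its vertices. An atom attached to no vertex of $S$ satisfies $1+\|\b_l\|\le C\delta_S(\b_l)^2$. For a group $g$ of $S$ and $j\in S$, let $\zeta_{gj}=\sum_{l\sim j}\bar z_{gl}$. By \eqref{eq:dom}, we have $\sum_{j\in S}\zeta_{gj}=1-O(E_S)$ and
\begin{equation}\label{eq:attached}
\sum_{j\in S}\zeta_{gj}\a_j+\sum_{j\in S}\sum_{l\sim j}\bar z_{gl}(\b_l-\a_j)=\A\bar\x_g+O(E_S).
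\end{equation}
The double sum has norm at most $\eta$. Add the missing mass to the vertex at the origin and use the thickness of $S$. This gives $\|\zeta_g-\bar\x_g\|\le D\eta+CE_S$.

Let $\mathbf W_S$ be the square matrix with columns $\zeta_{(S,j)}$, $j\in S$. Then $\|\mathbf W_S-\V_S\|\le1/8+CE_S$. By \eqref{eq:V}, there is a constant $c_1>0$ such that $E_S\le c_1$ implies $\|\mathbf W_S-\I\|\le1/2$. In that case every vertex of $S$ has an attached atom.

At most $(Q+\rho)/c_1$ cells have $E_S>c_1$. So the number $m_0$ of landmarks with no attached atom is at most $C(Q+\rho)$. If $m_2$ landmarks have two or more attached atoms, then $m'\ge m-m_0+m_2$, and hence $m_2\le m_0+\mu$. Call a cell \emph{good} if $E_S\le c_1$ and each of its vertices has exactly one attached atom. At most $C(Q+\rho+\mu)$ cells are not good, and for these we use $T_S\le1+Q_S$.

Let $S$ be good. For $j\in S$, let $\u_j=\b_l-\a_j$ where $l\sim j$, and let $\u_j^\perp$ be its component orthogonal to the affine hull of $S$. Projecting \eqref{eq:attached} gives $\sum_j\zeta_{gj}\u_j^\perp=O(E_S)$ for each group $g$ of $S$. Inverting $\mathbf W_S$ yields
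\begin{equation}\label{eq:perp}
\|\u_j^\perp\|\le CE_S\qquad(j\in S).
\end{equation}
The remaining atoms contribute at most $Q_S/\eta$ to $T_S$. Thus $T_S\le CE_S$, and the first inequality follows by summing over cells.

For the second inequality, all but $C(Q+\rho+\mu)$ landmarks belong only to good cells. Let $j$ be such a landmark, and let $E=\sum_{S\ni j}E_S$. By \eqref{eq:perp}, for each $S\ni j$ we have $\u_j=\A\v_S+O(E)$ with $\v_S$ zero-sum and supported in $S$. Local independence gives $\|\v_S-\v_{S'}\|\le CE/\gamma$ for any two cells containing $j$.

Fix $S\ni j$. For $o\in S\setminus\{j\}$, take a cell $S'$ that contains $j$ and not $o$. This shows $|(\v_S)_o|\le CE/\gamma$. Since $\A\v_S=\sum_{o\ne j}(\v_S)_o(\a_o-\a_j)$, we get $\|\u_j\|\le CE/\gamma$. Summing over $j$ finishes the proof.
\end{proof}

We now use local independence to show that the rows of $\bar\X$ are close to the row space of $\bar\Z$. The proof glues local barycentric coordinates with a partition of unity.

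\begin{lemma}\label{lem:lift}
There is a matrix $\F\in\real^{m\times m'}$ such that
\[
\|\bar\X-\F\bar\Z\|_*\le C\Big(\frac{Q+\mu}{R\gamma}+\frac\rho\gamma\Big).
\]
\end{lemma}

\begin{proof}
Choose a maximal set $\mathcal N$ of landmarks at mutual distances greater than $R/4$. For $o\in\mathcal N$, let $\mathbf H_o\in\real^{m\times d}$ be the pseudoinverse of the restriction of $\A$ to zero-sum vectors supported within distance $R$ of $\a_o$. Then $\|\mathbf H_o\|\le1/\gamma$.

Let $\phi_o(j)=(R/2-\|\a_j-\a_o\|)_+$. For each $j$, these numbers sum to at least $R/4$, and at most $D^2$ of them are nonzero. So the normalized weights $\chi_o(j)=\phi_o(j)/\sum_{o'}\phi_{o'}(j)$ satisfy $\sum_o|\chi_o(j)-\chi_o(j')|\le C\|\a_j-\a_{j'}\|/R$. The matrices $\J_j=\sum_o\chi_o(j)\mathbf H_o$ therefore satisfy
\[
\|\J_j\|\le\frac1\gamma,\qquad\|\J_j-\J_{j'}\|\le\frac{C\|\a_j-\a_{j'}\|}{R\gamma}.
\]
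Moreover, $\J_j\A\v=\v$ for every zero-sum $\v$ supported within distance $R/2$ of $\a_j$.

For $\b\in\real^d$, let $\a_\nu$ be a nearest landmark, and set $F(\b)=\e_\nu+\J_\nu(\b-\a_\nu)$. For each cell $S$, fix $j\in S$ and define the affine map $F_S(\b)=\e_j+\J_j(\b-\a_j)$. Then $F_S(\A\x)=\x$ for codes supported in $S$. We claim that
\begin{equation}\label{eq:FS}
\|F(\b)-F_S(\b)\|\le\frac C{R\gamma}\big(\delta_S(\b)^2+\delta_S^\perp(\b)\big).
\end{equation}
Suppose first that $\delta_S(\b)\le R/8$. All vertices of $S$ are then within $2\delta_S(\b)+1\le R/2$ of $\a_\nu$. Hence $F(\b)=\e_j+\J_\nu(\b-\a_j)$, and $\J_\nu-\J_j$ vanishes on vectors parallel to $S$. The left side of \eqref{eq:FS} is therefore at most $C(2\delta_S(\b)+1)\,\delta_S^\perp(\b)/(R\gamma)$. This suffices, because $\delta_S^\perp\le\delta_S$. If instead $\delta_S(\b)>R/8\ge1$, the left side is at most
\[
\sqrt2+\frac{2\delta_S(\b)+1}\gamma\le\frac{5\delta_S(\b)}\gamma\le\frac{40\,\delta_S(\b)^2}{R\gamma}.
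\]
This proves the claim.

Let $\F$ have columns $F(\b_l)$. For a group $g$ of $S$,
\[
\bar\x_g-\F\bar\z_g=F_S(\bar\y_g)-F_S(\B\bar\z_g)+\sum_l\bar z_{gl}\big(F_S(\b_l)-F(\b_l)\big).
\]
By \eqref{eq:dom} and \eqref{eq:FS}, this vector has norm at most $C\rho_S/\gamma+C(Q_S+T_S)/(R\gamma)$. Sum over the groups and bound $T$ by Lemma \ref{lem:disp}.
\end{proof}

We can now prove the main result. The remaining idea is a dimension count. The row space of $\bar\Z$ nearly contains that of $\bar\X$, and if its dimension is no larger, it has little room for anything else.

\begin{theorem}\label{thm:main}
For every $D\ge2$ and $0<\alpha\le1$ there are constants $c,C,C_0>0$ with $cC_0>C$ such that the following holds. Let $(\A,\cells)$ be an $(h,D)$-mesh with the singleton intersection property, and let the codes be $\alpha$-spread. Suppose that $\A$ is $(R,\gamma)$-locally independent with $0<\gamma\le h$ and
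\[
R\gamma\ge C_0h^2 .
\]
Then every pair $(\B,\Z)$ with $m'$ atoms satisfies
\begin{equation}\label{eq:main}
\E(\B,\Z)-\E(\A,\X)\ \ge\ c\sum_{i,l}z_{il}\,\delta_{S_i}(\b_l)^2-\frac{Ch^2}\gamma\sum_i\|\y_i-\B\z_i\|-Cn_0h^2(m'-m)_+ .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] KDS recovers $(\A,\X)$.
\item[(b)] If $Cn_0h^2<\Lambda<cn_0R\gamma$, then $(\A,\X)$ is, up to relabeling, the only minimizer of $\E(\B,\Z)+\Lambda m'$ over feasible pairs of all sizes $m'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $h=1$, and take $C_0\ge8$, so that the lemmas apply. Let $\P$ and $\P'$ be the orthogonal projections of $\real^N$ onto the row spaces of $\bar\X$ and $\bar\Z$. By \eqref{eq:V}, every $\f\in\real^m$ satisfies
\[
\|\bar\X^T\f\|^2\ge\sum_S\|\V_S^T(\f|_S)\|^2\ge\tfrac14\|\f\|^2 .
\]
So $\P=\bar\X^+\bar\X$ has rank $m$, and the pseudoinverse satisfies $\|\bar\X^+\|\le2$. Since $\bar\Z(\I-\P')=\mathbf 0$,
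\[
\|\P(\I-\P')\|_*=\|\bar\X^+(\bar\X-\F\bar\Z)(\I-\P')\|_*\le2\|\bar\X-\F\bar\Z\|_* .
\]
Let $\mathbf U,\mathbf U'$ be orthonormal bases of the two row spaces, and put $\mathbf G=\mathbf U^T\mathbf U'$. Then
\[
\|\P(\I-\P')\|_*=\Tr\sqrt{\I-\mathbf G\mathbf G^T},\qquad
\|\P'(\I-\P)\|_*=\Tr\sqrt{\I-\mathbf G^T\mathbf G}.
\]
The matrices $\mathbf G\mathbf G^T$ and $\mathbf G^T\mathbf G$ have the same nonzero eigenvalues. Hence the second trace minus the first equals $\operatorname{rank}\P'-m\le m'-m$. Lemma \ref{lem:lift} now gives
\begin{equation}\label{eq:count}
0\le\|\P'(\I-\P)\|_*\le C\Big(\frac{Q+\mu}{R\gamma}+\frac\rho\gamma\Big)+m'-m .
\end{equation}

Let $\mathbf\Theta\in\real^{N\times m'}$ have columns $\theta(\b_l)$, and let $\K=\mathbf\Theta\bar\Z$. The correction term in Lemma \ref{lem:cert} is $\Tr\K$. Since $\bar\X\mathbf\Theta=\mathbf 0$, we have $\K=(\I-\P)\K\P'$, and therefore
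\[
\Tr\K=\Tr\big(\K\P'(\I-\P)\big).
\]
For a radius $r'$ to be chosen, split $\bar\Z=\Z_1+\Z_2$. Here $\Z_1$ keeps the entries $\bar z_{gl}$ for which $\delta_S(\b_l)\le r'$, where $S$ is the cell of $g$. Put $\K_1=\mathbf\Theta\Z_1$ and $\K_2=\mathbf\Theta\Z_2$.

By \eqref{eq:dom}, the entries of $\Z_2$ sum to at most $CQ/r'^2$. As $\|\theta(\b)\|\le C$, we get $\|\K_2\|_*\le CQ/r'^2$, with $C$ independent of $r'$. Fix $r'=r'(D,\alpha)$ so that this is at most $Q/(16D)$.

The entries of $\K_1$ are bounded by $C$. An entry vanishes unless the cells of its row and its column have vertices within $r+r'$ of each other. So each row and column has at most $C$ nonzero entries, and $\|\K_1\|\le C$. Using $\|\P'(\I-\P)\|\le1$ and \eqref{eq:count}, we obtain
\[
|\Tr\K|\le\|\K_1\|\,\|\P'(\I-\P)\|_*+\|\K_2\|_*
\le C\Big(\frac Q{R\gamma}+\frac\rho\gamma+\mu\Big)+\frac Q{16D}.
\]
For $C_0$ large enough, Lemma \ref{lem:cert} yields
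\begin{equation}\label{eq:final}
\frac{\E(\B,\Z)-\E(\A,\X)}{n_0}\ge\frac Q{8D}-\frac{C\rho}\gamma-C\mu .
\end{equation}
Since $n_0\le|I_S|\le Dn_0$, this proves \eqref{eq:main}.

(a) Let $(\B,\Z)$ be feasible with $m$ atoms and cost at most $\E(\A,\X)$. By \eqref{eq:main}, $z_{il}>0$ only if $\b_l$ is a vertex of $S_i$. These vertices are affinely independent, so $x_{ij}=\sum_{l:\,\b_l=\a_j}z_{il}$. Every landmark is used by some $\x_i$, so every landmark is an atom. There are only $m$ atoms, and hence $(\B,\Z)$ is a relabeling of $(\A,\X)$.

(b) For a feasible pair with $m'>m$, \eqref{eq:main} shows that the excess cost is at least $-Cn_0(m'-m)$. For a feasible pair with $m'<m$, \eqref{eq:count} gives $Q\ge cR\gamma(m-m')$. By \eqref{eq:final}, the excess cost is then at least $cn_0R\gamma(m-m')$. In both cases the penalized objective is strictly larger than at $(\A,\X)$, and the case $m'=m$ is part (a). Finally, increasing $C_0$ does not change $c$ or $C$, so we can arrange $cC_0>C$.
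\end{proof}

\noindent\textbf{Remark}: Restricting part (a) to $\B=\A$ shows that each $\x_i$ is the unique solution of \eqref{eq:fixed} for $\y_i$. By linear programming duality, its support lies on a sphere with no landmark inside. So the recovered codes are the Delaunay codes of \cite{kds,mmt}, and here the Delaunay property is part of the conclusion. If all the landmarks are affinely independent, $R$ can be taken arbitrarily large and the condition on $R\gamma$ holds automatically.

\subsection{Random data and random dictionaries}\label{sec:random}

In the \emph{random model}, the data points are independent and identically distributed. A cell $S$ is chosen with probability between $1/(D|\cells|)$ and $D/|\cells|$. The code is then drawn from a density that is at least $1/D$ with respect to the uniform probability measure on the codes supported in $S$.

\begin{theorem}\label{thm:random}
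Let $(\A,\cells)$ be an $(h,D)$-mesh with the singleton intersection property. Suppose that $\A$ is $(R,\gamma)$-locally independent with $0<\gamma\le h$ and $R\gamma\ge C_Dh^2$. If $0<\beta<1$ and $n\ge C_Dm\log(m/\beta)$, then in the random model KDS recovers $(\A,\X)$ with probability at least $1-\beta$. On the same event, all conclusions of Theorem \ref{thm:main} hold with $n_0=n/(2D|\cells|)$ and with constants that depend only on $D$.
\end{theorem}

\begin{proof}
We have $m/s\le|\cells|\le C_Dm$. By Chernoff's inequality, $n_0\le|I_S|\le4D^2n_0$ for all cells, except with probability $C_Dme^{-c_Dn/m}$. Put $D'=\max\{4D^2,2Ds\}$ and $\varepsilon=\varepsilon(D')$.

Given $S_i=S$ and $j\in S$, the variable $x_{ij}$ has mean at least $1/(Ds)$. It is at least $1-\varepsilon$ with probability at least $\varepsilon^{s-1}/D$. By Hoeffding's inequality, all the corresponding empirical averages are at least half of these bounds, again except with probability $C_Dme^{-c_Dn/m}$. Theorem \ref{thm:main} then applies with $D'$ in place of $D$ and $\alpha=\varepsilon^{s-1}/(2D)$.
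\end{proof}

In high dimension, local independence follows from a perturbation much smaller than the mesh size.

\begin{corollary}\label{cor:jitter}
Let $(\A^0,\cells)$ be an $(h,D)$-mesh in $\real^d$ with the singleton intersection property and $m\le e^{c_Dd}$. Suppose that for some $k\ge1$, every ball of radius $th$ with $t\ge1$ contains at most $Dt^k$ landmarks. Let $\a_j=\a_j^0+\tau\mathbf g_j/\sqrt d$, where the $\mathbf g_j$ are independent standard Gaussian vectors and
\[
C_D\,h\,d^{-1/k}\le\tau\le c_D\,h .
\]
With probability at least $1-e^{-c_Dd}$, the mesh $(\A,\cells)$ satisfies the geometric hypotheses of Theorem \ref{thm:random}, with parameters $2h$ and $D'=D'(D)$.
\end{corollary}

\begin{proof}
We use the following bound \cite[Theorem II.13]{ds}. The singular values of a standard Gaussian $d_1\times d_2$ matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, except with probability $2e^{-t^2/2}$.

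Except with probability $2me^{-cd}$, where $c$ is absolute, every landmark moves by at most $2\tau$. For small $c_D$, distances between landmarks and thicknesses of cells then change by at most a factor of two. So $(\A,\cells)$ is a $(2h,D')$-mesh.

Let $R=\frac h2(d/(16D))^{1/k}$. The bounds on $\tau$ force $R\ge h$. At most $d/16$ columns of $\A^0$ lie within $2R$ of $\a_j^0$, and their perturbations include all landmarks within $R$ of $\a_j$. Project these perturbed columns onto the orthogonal complement of the span of the unperturbed ones. The result is $\tau/\sqrt d$ times a Gaussian matrix with at least $15d/16$ rows and at most $d/16$ columns. Its least singular value is at least $\tau/2$, except with probability $2e^{-cd}$.

A union bound over $j$ gives local independence with $\gamma=\tau/2$. The lower bound on $\tau$ makes $R\gamma/h^2$ as large as required.
\end{proof}

\noindent\textbf{Remark}: The dimension need not grow with $m$ at all. Take a mesh in $\real^k$ and color its landmarks so that any two within $2R$ have different colors. Append $\gamma\e_{\mathrm{color}(j)}$ to the $j$-th landmark. The new dictionary is $(R,\gamma)$-locally independent. With $\gamma$ a small multiple of $h$ and $R$ a large one, greedy coloring uses a number of colors independent of $m$. For a large piece of a periodically colored lattice, most landmarks are convex combinations of others of the same color. They are not vertices of the convex hull, but Theorem \ref{thm:random} still recovers them.

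\subsection{Stability analysis}

Suppose now that we observe $\tilde\y_i=\y_i+\boldsymbol\xi_i$, where the errors are arbitrary subject to $\frac1n\sum_i\|\boldsymbol\xi_i\|^2\le\sigma^2$. The KDS algorithm of \cite{kds} is trained on the objective
\[
\mathcal L(\B,\Z)=\sum_i\Big(\frac12\|\tilde\y_i-\B\z_i\|^2+\lambda\sum_lz_{il}\|\tilde\y_i-\b_l\|^2\Big).
\]

\begin{theorem}\label{thm:stable}
Assume the hypotheses of Theorem \ref{thm:main}, and let $0<\lambda\le1$. Every pair with $m$ atoms and $\mathcal L(\B,\Z)\le\mathcal L(\A,\X)$, in particular every global minimizer, satisfies
\[
\frac1m\sum_{j=1}^m\min\big\{h,\min_l\|\a_j-\b_l\|\big\}\le\frac C{\lambda\gamma}\Big(\sigma+\frac{\lambda h^2}\gamma\Big)^2 .
\]
For $0<\sigma\le h$ and $\lambda=\sigma\gamma/h^2$, the bound is $4C(h/\gamma)^2\sigma$.
\end{theorem}

\begin{proof}
Rescale so that $h=1$, and let $\mathbf r_i=\B\z_i-\y_i$. With $\E$ still defined by the clean data, expanding the squares gives
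\[
0\ge\mathcal L(\B,\Z)-\mathcal L(\A,\X)=\frac12\sum_i\|\mathbf r_i\|^2-(1+2\lambda)\sum_i\langle\boldsymbol\xi_i,\mathbf r_i\rangle+\lambda\big(\E(\B,\Z)-\E(\A,\X)\big).
\]
Put $\bar r^2=\frac1n\sum_i\|\mathbf r_i\|^2$, $\bar Q=\frac1n\sum_{i,l}z_{il}\delta_{S_i}(\b_l)^2$ and $\kappa=\sigma+\lambda/\gamma\ge\lambda$. By \eqref{eq:main} and the Cauchy--Schwarz inequality, $\frac12\bar r^2+c\lambda\bar Q\le C\kappa\bar r$. Hence $\bar r\le C\kappa\le C\kappa^2/\lambda$ and $\bar Q\le C\kappa^2/\lambda$. It follows that $Q+\rho\le(n/n_0)(\bar Q+\bar r)\le Cm\kappa^2/\lambda$. The second inequality of Lemma \ref{lem:disp} gives the result.
\end{proof}

\subsection{Necessity of the assumptions}

\begin{theorem}\label{thm:sharp}
Consider the random model on an $(h,D)$-mesh.
\begin{enumerate}
\item[(a)] If the singleton intersection property fails, then recovery fails almost surely for every $n$.
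\item[(b)] If every cell has $d+1$ vertices, then recovery fails almost surely for every $n$.
\item[(c)] If $D$ is fixed and $n\le c_Dm\log m$, then the probability of recovery tends to zero as $m\to\infty$.
\item[(d)] There is an absolute constant $D$ with the following property. For all $R\ge2$ and $\gamma>0$ with $R\gamma\le10^{-5}$, some $(R,\gamma)$-locally independent $(2,D)$-mesh has the singleton intersection property, and yet for uniform cells and codes, recovery almost surely fails for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
A landmark that no code uses can be moved at no cost. Recovery therefore requires $w_j>0$ for all $j$.

(a) Suppose that every cell containing $j$ also contains $o\ne j$. Almost surely, $x_{ij}>0$ implies $x_{io}>0$. So a vector in $\cone(\X)$ whose $o$-th entry is zero has $j$-th entry zero. If $w_j>0$, then $\t(\a_o)\notin\cone(\X)$, and Theorem \ref{thm:simplex}(a) applies.

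(b) This is the stationarity computation for optimal Delaunay triangulations \cite{cx,pw}. Almost surely each $\y_i$ is interior to its cell. Let $\c_i$ be the circumcenter of that cell. Move one landmark $\a_j$, $j\in S_1$, to $\a_j+\tau\u$, and keep the supports fixed. For small $|\tau|$ the barycentric coordinates stay positive and vary smoothly. By \eqref{eq:var} with $\c=\c_i$, the derivative of the cost at $\tau=0$ is
\[
2\Big\langle\u,\ \sum_ix_{ij}(\a_j-\c_i)\Big\rangle .
\]
We have $\a_j\ne\c_1$, and $x_{1j}$ has a density given the cells and the other codes. So the sum is almost surely nonzero, and the cost can be lowered.

(c) Choose at least $c_Dm$ landmarks, no two in a common cell. A given sample uses each of them with probability at most $C_D/m$. The expected number that remain unused is at least $c_Dm(1-C_D/m)^n$. This tends to infinity when $n$ is at most a small multiple of $m\log m$. The events of being unused are pairwise negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, some landmark is unused with probability tending to one.

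(d) Let $q=\lceil41R\rceil\le42R$. Divide each side of a planar square into $q$ periods. Each period consists of one edge of length $1$ followed by three edges of length $1/10$. This gives a cycle with $m=16q$ vertices $\p_j$. Let the cells be its edges, and set
\[
\a_j=(\p_j,\ \gamma\e_{j\bmod q})\in\real^2\times\real^q .
\]
This is a $(2,D)$-mesh for an absolute $D$, and it has the singleton intersection property. Distance along the boundary of a square is at most twice the Euclidean distance. So the landmarks within $R$ of $\a_j$ have cyclic indices within $20R$ of $j$. These indices have distinct residues modulo $q$, which gives $(R,\gamma)$-local independence.

A uniform point on an edge of length $L$ has expected cost $L^2/6$. A quarter of the edges are long, so almost surely $\lim_n\E(\A,\X)/n\ge1/24$.

We build a competitor with $m$ atoms. Take the $12q$ atoms $(\p,\mathbf 0)$ where $\p$ is an endpoint or the midpoint of a long edge. Add the $4q$ atoms $(\p,q\e_l)$ where $\p$ is a corner of the square and $1\le l\le q$. Each data point has the form $(\p,\gamma\v)$ with $\v\in\Delta^q$, and
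\[
(\p,\gamma\v)=(1-\gamma/q)\,(\p,\mathbf 0)+(\gamma/q)\,(\p,q\v).
\]
Represent $(\p,\mathbf 0)$ by the two atoms of the first kind that are adjacent to it along the square. This costs at most $1/16+\gamma^2$ on a long edge, and at most $9/400+\gamma^2$ on a short one. Represent $(\p,q\v)$ by atoms of the second kind. They are at squared distance at most $8q^2$ from the data point, so they add at most $8\gamma q$. The limit superior of the average cost is therefore almost surely at most
\[
\frac14\cdot\frac1{16}+\frac34\cdot\frac9{400}+9\gamma q\le0.0325+0.0038<\frac1{24}.\qedhere
\]
\end{proof}

\section{Conclusion}

The recovery theorem of \cite{kds} shows that weighted $\ell_1$ minimization finds the right code in a known dictionary. We have shown that, on locally independent meshes, the same objective also finds the dictionary and its size. Once $R\gamma$ exceeds a constant times $h^2$, the singleton intersection property decides whether recovery from random data is possible, and the number of samples needed is of order $m\log m$.

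The results concern global minimizers. They do not show that alternating minimization or its unrolled version reaches one. Our constants are independent of $m$ and $d$, but they grow quickly with the intrinsic dimension, and we have not optimized them. Convergence of the algorithm and the correct dependence on the intrinsic dimension remain open.

\end{document}
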